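\documentclass[reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{def-theorem}[theorem]{Definition and Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RN}{\mathbb R^N}

\title{A short construction of Bessel and Dunkl processes with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60J35; Secondary 33C52, 47D07, 60J60}
\keywords{Dunkl processes with drift, Bessel processes with drift, Dunkl kernel,
Feller semigroups, cores.}

\begin{document}

\begin{abstract}
Voit constructed Bessel, Dunkl, and hybrid Dunkl-Bessel processes with drift as
Feller processes with explicit generators and transition densities. We give a
short common proof of these results for all root systems, multiplicities
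$k\ge0$, and drift vectors. The transition operators act on their own densities
by a shift of time, and these densities span a dense subspace of $C_0$. This
yields the Feller property and, with the maximum principle, the generator and a
core. Neither the processes without drift nor the positivity of Dunkl's
intertwining operator are used.
\end{abstract}

\maketitle

\section{Introduction}

The norm of a Brownian motion on $\mathbb R^n$ with constant drift and start in
$0$ is a diffusion on $[0,\infty[$. Up to a factor depending on time, its
transition operators arise from those of a Bessel process by conjugation with a
modified Bessel function. This description also makes sense for non-integer
dimensions; see \cite{W, PY}.

Voit \cite{V} carried this construction over to arbitrary root systems on $\RN$
and multiplicities $k\ge0$. Here one conjugates the Dunkl heat kernel of
\cite{R1, RV} with the Dunkl kernel $E_k(.,\lambda)$ or with the Bessel function
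$J_k(.,\lambda)$. The first choice gives the Dunkl process with drift $\lambda$.
The second gives the hybrid Dunkl-Bessel process and, on a Weyl chamber, the
Bessel process with drift. Such Doob transforms also occur in the study of time
inversion \cite{W, GY}. The main result of \cite{V}, Definitions and Theorems
3.3 and 3.4 there, states that these are Feller processes and gives their
generators.

The proof in \cite{V} builds on two substantial theorems of R\"osler. The first
is the case $\lambda=0$, which is obtained in \cite{R1} from the Lumer-Phillips
theorem and the Dunkl transform. The second is the positivity of the
intertwining operator \cite{R2}, which supplies a lower bound for $E_k$. Strong
continuity is then transferred to $\lambda\ne0$ by separate estimates inside and
outside a large ball, and the generator is computed pointwise on compactly
supported functions.

The purpose of this note is to give a direct proof without these two theorems
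and without these estimates. Let $P_t$ be the transition operators and $L$ the
proposed generator. Let $\varphi_{s,z}(x)$ be the transition density from $x$ to
$z$ in time $s$, with the factors that depend on $z$ alone omitted. Then
\begin{equation}\label{idea}
 P_t\varphi_{s,z}=\varphi_{s+t,z}\qquad\text{and}\qquad
 L\varphi_{s,z}=\partial_s\varphi_{s,z}.
\end{equation}
On the span of the $\varphi_{s,z}$, the decay of $P_tf$ at infinity, the
semigroup law, strong continuity, and the generator can all be read off from
\eqref{idea}. As $s>0$, the singularity of the kernels at time $0$ never
appears. The span is dense in $C_0(\RN)$ by a short moment argument. This treats
the three kinds of processes together and includes the case $\lambda=0$. It also
shows that the generator is the closure of $L$, so that $L$ determines the
process; this point is not addressed in \cite{V}.

Several ingredients are taken from earlier work. As in \cite{V}, the total mass
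of the kernels comes from Dunkl's Gaussian integral, and the explicit form of
$L$ from a product rule. The maximum principle for the Dunkl Laplacian and the
heat kernel identities in Lemma \ref{heat} go back to \cite{R1}; we include
their short proofs. For the lower bound on $E_k$ we combine a radial equation
used by de Jeu \cite{dJ} with a minimal-norm argument of the kind used by
Schapira \cite{S} in the trigonometric setting. The use of a dense invariant
subspace as a core is standard (see \cite[Section 1.3]{EK}), and the moment
argument is modeled on the classical proof of the completeness of the Hermite
functions.

Section 2 contains the notation and three elementary lemmas. In Section 3 we
state and prove the theorems.

\section{Basic facts from Dunkl theory}

\subsection{Dunkl operators and the Dunkl kernel}
Let $R\subset\RN$ be a root system with positive subsystem $R_+$, reflections
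$\sigma_\alpha$, reflection group $W$, and closed Weyl chamber $C$. Each
$W$-orbit meets $C$ exactly once. Fix a $W$-invariant function
$k:R\to[0,\infty[$ and put
$$ d:=\frac N2+\sum_{\alpha\in R_+}k(\alpha),\qquad
 w_k(x):=\prod_{\alpha\in R_+}|\langle\alpha,x\rangle|^{2k(\alpha)},\qquad
 c_k^{-1}:=\int_{\RN}e^{-\|y\|^2/2}w_k(y)\,dy .$$
The Dunkl operators and the Dunkl Laplacian $\Delta_k=\sum_jT_{e_j}^2$ are given
by
\begin{align}
 T_\xi f(x)&=\partial_\xi f(x)+\sum_{\alpha\in R_+}k(\alpha)
  \langle\alpha,\xi\rangle\frac{f(x)-f(\sigma_\alpha x)}{\langle\alpha,x\rangle},
  \notag\\
 \Delta_kf(x)&=\Delta f(x)+2\sum_{\alpha\in R_+}k(\alpha)
  \Bigl(\frac{\langle\nabla f(x),\alpha\rangle}{\langle\alpha,x\rangle}
  -\frac{\|\alpha\|^2}{2}\,
  \frac{f(x)-f(\sigma_\alpha x)}{\langle\alpha,x\rangle^2}\Bigr).\label{laplace}
\end{align}
On the hyperplanes $\alpha^\perp$, all such expressions are defined by
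continuity. For $f\in C^2(\RN)$, Taylor's formula shows that the bracket in
\eqref{laplace} extends continuously, with the value
$\partial_\alpha^2f(x)/\|\alpha\|^2$ for $x\in\alpha^\perp$.

We quote only the following facts, which go back to Dunkl \cite{D1, D2}; see
also Section 2 of \cite{R1} and of \cite{R3}. The Dunkl kernel $E_k$ is entire
on $\mathbb C^N\times\mathbb C^N$ and real on $\RN\times\RN$. For
$x,z\in\mathbb C^N$, $a\in\mathbb C$, and $g\in W$,
\begin{gather}
 T_\xi E_k(.,z)=\langle\xi,z\rangle E_k(.,z),\qquad E_k(0,z)=1,\label{eigen}\\
 E_k(x,z)=E_k(z,x)=E_k(gx,gz),\qquad E_k(ax,z)=E_k(x,az),\label{symm}\\
 |E_k(x,z)|\le e^{\|x\|\|z\|},\label{upper}
\end{gather}
and for $x,z\in\RN$,
\begin{equation}\label{gauss}
 c_k\int_{\RN}E_k(x,y)E_k(y,z)e^{-\|y\|^2/2}w_k(y)\,dy
 =e^{(\|x\|^2+\|z\|^2)/2}E_k(x,z).
\end{equation}
The Bessel function $J_k(x,z):=|W|^{-1}\sum_{g\in W}E_k(x,gz)$ is $W$-invariant
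in each variable.

\begin{lemma}\label{calculus}
Let $u,f\in C^2(\RN)$ be real-valued.
\begin{enumerate}
\item[\rm(1)] If $u$ has a global maximum at $x$, then $\Delta_ku(x)\le0$.
\item[\rm(2)] We have
$$\Delta_k(uf)=f\Delta_ku+2\langle\nabla u,\nabla f\rangle+u\Delta f
 +\sum_{\alpha\in R_+}k(\alpha)\Bigl(
 2u\frac{\langle\nabla f,\alpha\rangle}{\langle\alpha,x\rangle}
 -\|\alpha\|^2(u\circ\sigma_\alpha)
 \frac{f-f\circ\sigma_\alpha}{\langle\alpha,x\rangle^2}\Bigr).$$
For $W$-invariant $u$ this equals
$f\Delta_ku+2\langle\nabla u,\nabla f\rangle+u\Delta_kf$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a global maximum the gradient vanishes and the Hessian is negative
semidefinite, so every term in \eqref{laplace} is nonpositive. For (2), insert
$uf-(uf)\circ\sigma_\alpha
=f\,(u-u\circ\sigma_\alpha)+(u\circ\sigma_\alpha)(f-f\circ\sigma_\alpha)$
into \eqref{laplace}.
\end{proof}

\begin{lemma}\label{lower}
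For $x,z\in\RN$, $\;E_k(x,z)\ge e^{-\|x\|\|z\|}$.
\end{lemma}

\begin{proof}
Let $a>\|z\|$ and $v(x):=e^{a\|x\|}E_k(x,z)$. It suffices to show $v\ge1$. At a
point $x\ne0$, \eqref{eigen} with $\xi=x$ reads
$$\langle x,\nabla v(x)\rangle=\bigl(a\|x\|+\langle x,z\rangle\bigr)v(x)
 +\sum_{\alpha\in R_+}k(\alpha)\bigl(v(\sigma_\alpha x)-v(x)\bigr).$$
Suppose that $v<1$ somewhere. As $v(0)=1$, the function $v$ takes a value
$m\in\,]0,1[$. Choose $x$ of minimal norm with $v(x)=m$. Then $x\neq 0$, and
$v(y)\ge m$ for $\|y\|\le\|x\|$. Hence the left hand side above is nonpositive
and the right hand side is positive, a contradiction.
\end{proof}

\subsection{The heat kernel}
For $t>0$ and $x,z\in\RN$ consider the positive function
$$p_t(x,z):=c_k\,t^{-d}\,e^{-(\|x\|^2+\|z\|^2)/(2t)}E_k(x,z/t).$$

\begin{lemma}\label{heat}
For $s,t>0$ and $x,z\in\RN$:
\begin{enumerate}
\item[\rm(1)] $\int_{\RN} p_t(x,y)E_k(y,z)w_k(y)\,dy=e^{t\|z\|^2/2}E_k(x,z)$.
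\item[\rm(2)] $\int_{\RN} p_t(x,y)p_s(y,z)w_k(y)\,dy=p_{s+t}(x,z)$.
\item[\rm(3)] $\partial_tp_t(.,z)=\frac12\Delta_kp_t(.,z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescaling \eqref{gauss} gives, for $\tau>0$ and $a,b\in\RN$,
$$c_k\int_{\RN}E_k(a,y)E_k(y,b)e^{-\|y\|^2/(2\tau)}w_k(y)\,dy
 =\tau^de^{\tau(\|a\|^2+\|b\|^2)/2}E_k(a,\tau b).$$
Take $(\tau,a,b)=(t,x/t,z)$ for (1) and $(\tau,a,b)=(st/(s+t),x/t,z/s)$ for (2).

For (3) write $p_t(.,z)=uf$ with $u:=c_kt^{-d}e^{-\|x\|^2/(2t)}$ and
$f:=e^{-\|z\|^2/(2t)}E_k(x/t,z)$. Then $\nabla u=-xu/t$,
$$\partial_tu=\Bigl(\frac{\|x\|^2}{2t^2}-\frac dt\Bigr)u=\frac12\Delta_ku,
 \qquad
 \partial_tf=\frac{\|z\|^2}{2t^2}f-\frac{\langle x,\nabla f\rangle}{t}
 =\frac12\Delta_kf+\frac{\langle\nabla u,\nabla f\rangle}{u}.$$
As $u$ is $W$-invariant, Lemma \ref{calculus}(2) yields the claim.
\end{proof}

\section{Bessel and Dunkl processes with drift: Statement and proof}

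From now on function spaces are real. We say that an operator
$L:C^2(\RN)\to C(\RN)$ \emph{generates} a Feller process if the generator of the
transition semigroup on $C_0(\RN)$ is the closure of $L$ on
$$D(L):=\{f\in C^2(\RN)\cap C_0(\RN):\ Lf\in C_0(\RN)\}.$$
For the operators below, $D(L)$ contains $C_c^2(\RN)$. For processes on $C$ we
identify $C_0(C)$ with the $W$-invariant part of $C_0(\RN)$ and use the same
definition with $W$-invariant $f$. These $f$ satisfy the Neumann conditions
$\partial_\alpha f=0$ on $\alpha^\perp$, which is what is meant by reflecting
boundaries.

The following statements are Definitions and Theorems 3.3 and 3.4 of \cite{V}.

\begin{def-theorem}\label{bessel}
For $k\ge0$ and $\lambda\in C$, the operator
\begin{equation}\label{gen-bessel}
 L_k^\lambda f(x):=\frac12\Delta f(x)+\sum_{\alpha\in R_+}k(\alpha)
 \frac{\langle\nabla f(x),\alpha\rangle}{\langle\alpha,x\rangle}
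 +\frac{\langle\nabla_xJ_k(x,\lambda),\nabla f(x)\rangle}{J_k(x,\lambda)}
\end{equation}
on $W$-invariant functions generates a Feller process on $C$ with reflecting
boundaries, the Bessel process with drift $\lambda$. It has a modification with
continuous paths, and its transition kernels on $C$ for $t>0$ are
\begin{equation}\label{kernel-bessel}
 K_t^C(x,dy)=\frac{|W|c_ke^{-\|\lambda\|^2t/2}}{t^d}\,
 e^{-(\|x\|^2+\|y\|^2)/(2t)}\,
 \frac{J_k(\frac{x}{\sqrt t},\frac{y}{\sqrt t})J_k(y,\lambda)}{J_k(x,\lambda)}
 \,w_k(y)\,dy .
\end{equation}
\end{def-theorem}

\begin{def-theorem}\label{dunkl}
Let $k\ge0$ and $\lambda\in\RN$, and let either
$${\rm(1)}\quad h=E_k(.,\lambda)\qquad\text{or}\qquad
  {\rm(2)}\quad h=J_k(.,\lambda).$$
Then the operator
\begin{align}\label{gen-dunkl}
 Lf(x):={}&\frac12\Delta f(x)+\sum_{\alpha\in R_+}k(\alpha)
 \frac{\langle\nabla f(x),\alpha\rangle}{\langle\alpha,x\rangle}
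 +\frac{\langle\nabla h(x),\nabla f(x)\rangle}{h(x)}\\
 &-\sum_{\alpha\in R_+}\frac{k(\alpha)\|\alpha\|^2}{2}\cdot
 \frac{h(\sigma_\alpha x)}{h(x)}\cdot
 \frac{f(x)-f(\sigma_\alpha x)}{\langle\alpha,x\rangle^2}\notag
\end{align}
generates a Feller process on $\RN$ whose transition kernels for $t>0$ are
\begin{equation}\label{kernel-dunkl}
 K_t(x,dy)=e^{-\|\lambda\|^2t/2}\,p_t(x,y)\,\frac{h(y)}{h(x)}\,w_k(y)\,dy.
\end{equation}
It has a modification whose paths are right continuous with left limits (RCLL).
In case {\rm(1)} it is called the Dunkl process with drift $\lambda$. In case
{\rm(2)}, where $h(\sigma_\alpha x)/h(x)=1$, it is called the hybrid
Dunkl-Bessel process with drift $\lambda$.
\end{def-theorem}

We use three textbook facts on Feller semigroups of Markov kernels; see
Chapter 1, Theorem 4.2.7, and Proposition 4.2.9 of \cite{EK}. The generator $A$
is closed and satisfies $\|f\|_\infty\le\|f-Af\|_\infty$ on its domain. For each
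initial law there is an associated Markov process, and it has an RCLL
modification. Finally, this modification is a.s.\ continuous if, for each
$\epsilon>0$, the probability of a transition in time $t$ from $x$ to the
complement of the ball $B(x,\epsilon)$ is $o(t)$ as $t\downarrow0$, locally
uniformly in $x$ (the Dynkin-Kinney criterion).

Fix $h$ as in Theorem \ref{dunkl} and put $\theta:=\|\lambda\|^2/2$. In both
cases $h$ is a mean of functions $E_k(.,z)$ with $\|z\|=\|\lambda\|$. Hence
$\frac12\Delta_kh=\theta h$, and $h(x)\ge e^{-\|\lambda\|\|x\|}$ by Lemma
\ref{lower}. By Lemma \ref{heat}(1) the $K_t$ are Markov kernels, so the
operators $P_tf(x):=\int f(y)K_t(x,dy)$ are contractions for $\|.\|_\infty$.
Moreover, Lemma \ref{calculus}(2) gives
\begin{equation}\label{conj}
 Lf=h^{-1}\bigl(\tfrac12\Delta_k-\theta\bigr)(hf).
\end{equation}
In particular, $Lf$ is continuous for $f\in C^2(\RN)$. Now put
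$$\varphi_{s,z}(x):=e^{-\theta s}\,\frac{p_s(x,z)}{h(x)},\qquad
 F:=\operatorname{span}\{\varphi_{s,z}:\ s>0,\ z\in\RN\}.$$

\begin{lemma}\label{key}
\begin{enumerate}
\item[\rm(1)] For each $z\in\RN$, $s\mapsto\varphi_{s,z}$ is a differentiable
curve in $(C_0(\RN),\|.\|_\infty)$ which satisfies \eqref{idea}. In particular,
$F\subset D(L)$.
\item[\rm(2)] $F$ and $(1-L)F$ are dense in $C_0(\RN)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The identities \eqref{idea} hold pointwise by Lemma \ref{heat}(2),(3) and
\eqref{conj}. The function $s\mapsto\varphi_{s,z}(x)$ is holomorphic for
$\Re s>0$. On each compact subset of this half plane, \eqref{upper} and the lower
bound for $h$ give $|\varphi_{s,z}(x)|\le b\,e^{-a\|x\|^2}$ with $a,b>0$
independent of $s$ and $x$. Thus $\varphi_{s,z}\in C_0(\RN)$ for $s>0$. By
Cauchy's estimate, $\partial_s^2\varphi_{s,z}(x)$ is bounded uniformly in $x$ and
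locally uniformly in $s$. Hence the difference quotients in $s$ converge
uniformly in $x$.

(2) Let $\mu$ be a finite signed measure which annihilates $F$ or $(1-L)F$. By
the Hahn-Banach theorem we have to show $\mu=0$. Put
$m_z(s):=\int\varphi_{s,z}\,d\mu$. In the first case $m_z=0$. In the second case
$m_z'=m_z$, and $m_z$ is bounded on $[1,\infty[$ because
$\varphi_{1+t,z}=P_t\varphi_{1,z}$; so again $m_z=0$. For $s=1$ this means
$$\int_{\RN}E_k(x,z)\,d\nu(x)=0\quad(z\in\RN),\qquad\text{where}\quad
 d\nu(x):=\frac{e^{-\|x\|^2/2}}{h(x)}\,d\mu(x).$$
The measure $|\nu|$ has exponential moments of all orders. By \eqref{upper} and
Cauchy's estimate we may therefore apply Dunkl operators in $z$ under the
integral any number of times. Each $T_{e_j}$ produces a factor $x_j$. Putting
$z=0$ afterwards, we see that all moments of $\nu$ vanish. As the Fourier
transform of $\nu$ is entire, it follows that $\nu=0$ and thus $\mu=0$.
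\end{proof}

\begin{proof}[Proof of Theorem \ref{dunkl}]
By Lemma \ref{key}(1), each $f\in F$ satisfies
$$P_tf\in C_0(\RN),\qquad P_rP_tf=P_{r+t}f,\qquad
 \lim_{t\downarrow0}\|P_tf-f\|_\infty=0 .$$
As the $P_t$ are contractions and $F$ is dense, the same holds for all
$f\in C_0(\RN)$. So $(P_t)_{t\ge0}$, with $P_0:=\mathrm{Id}$, is a Feller
semigroup, and the process and its RCLL modification exist. Again by Lemma
\ref{key}(1), the generator $A$ of this semigroup extends $L|_F$.

We next check that
\begin{equation}\label{diss}
 \|f\|_\infty\le\|f-Lf\|_\infty\qquad(f\in D(L)).
\end{equation}
After a change of sign we may assume $\|f\|_\infty=f(x_0)$ for some $x_0$. Then
$u:=h\cdot(f-f(x_0))$ attains its global maximum $0$ at $x_0$. As $L1=0$,
\eqref{conj} and Lemma \ref{calculus}(1) give
$h(x_0)Lf(x_0)=\frac12\Delta_ku(x_0)\le0$, which proves \eqref{diss}.

Now let $M$ be either $A$ or $L|_{D(L)}$, and let $f$ be in its domain. By Lemma
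\ref{key}(2) there are $f_n\in F$ with $(1-M)f_n\to(1-M)f$. Both operators
satisfy \eqref{diss}. Hence $f_n\to f$, and then $Lf_n=Mf_n\to Mf$. So the graph
of $L|_F$ is dense in the graphs of both operators. Since $A$ is closed, it is
the closure of $L|_{D(L)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bessel}]
Take $h=J_k(.,\lambda)$ above. Then $P_t$ and $L$ commute with $W$, so
$(P_t)_{t\ge0}$ restricts to a Feller semigroup on $C_0(C)$. Summing
\eqref{kernel-dunkl} over the chambers $gC$ gives its kernels
\eqref{kernel-bessel}. Its generator is the restriction of $A$ to $W$-invariant
functions. Averaging the $f_n$ above over $W$, we see that this is the closure of
$L$ on the invariant part of $D(L)$. There the last sum in \eqref{gen-dunkl}
vanishes, i.e., $L=L_k^\lambda$.

It remains to prove the continuity of the paths. Let $x_0\in C$ and
$\epsilon>0$. Place copies of one radial bump function with sufficiently small
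support at the points of the orbit $Wx_0$. Their sum is a $W$-invariant
$f\in C_c^\infty(\RN)$ with $0\le f\le1$, $f=1$ near $x_0$, and $f=0$ on
$C\setminus B(x_0,\epsilon/2)$. By \eqref{gen-bessel}, $Lf=0$ near $x_0$. Hence,
uniformly for $x\in C$ near $x_0$,
$$K_t^C\bigl(x,C\setminus B(x,\epsilon)\bigr)\le f(x)-P_tf(x)
 =-tLf(x)+o(t)=o(t),$$
and the Dynkin-Kinney criterion applies.
\end{proof}

\begin{remark}
In both theorems the closure does not change if $D(L)$ is replaced by
$C_c^\infty(\RN)$. Indeed, let $\chi\in C_c^\infty(\RN)$ be radial with $\chi=1$
near $0$, and put $\chi_n:=\chi(./n)$. For $f\in F$, the function $\nabla(hf)/h$
is bounded by \eqref{upper}, Cauchy's estimate, and Lemma \ref{lower}. Thus, by
\eqref{conj} and Lemma \ref{calculus}(2),
$$L(\chi_nf)-\chi_nLf=\tfrac12f\Delta_k\chi_n
 +\langle\nabla\chi_n,\nabla(hf)\rangle/h=O(1/n)$$
uniformly on $\RN$. So $\chi_nf\to f$ and $L(\chi_nf)\to Lf$. In the Bessel case
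one averages over $W$ again.
\end{remark}

\section{Declaration}

This note was written by an AI system (Claude). Theorems \ref{bessel} and
\ref{dunkl} are due to Voit \cite{V}. The contribution here is the proof and the
identification of cores.

\end{document}
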